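# WHEN MEAN AND COVARIANCE DETERMINE THE LAW OF A RANDOM DENSITY: RANDOM SHIFTS AND MOVING SUPPORTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** When each object in a sample produces only a few event times, pooled pairs of events reveal the mean and covariance of the random density that generates them. We show that, because densities are nonnegative, these two moments can determine its entire law among all random probability measures. For a fixed template subject to a sub-Gaussian random shift, two events per object suffice if both tails of the template have all exponential moments. Three suffice if one tail does, and four suffice in any case. These numbers are exact for log-concave templates and nondegenerate shifts. For densities that are smooth and positive inside a random interval and vanish at its ends to a fixed order, with uniform bounds, two events suffice if and only if the intervals are not nested. Whenever the observed events determine the law, a minimum distance fit that uses no model for the densities is consistent.

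*Key words and phrases:* Covariance function, exchangeability, functional principal components, identifiability, random shift, repeated events.

## 1. Introduction

Bids in an auction, or recurrences of a symptom in a patient, often form very short series, while the number of series is large. Wu, Müller, and Zhang (2013) treat the events of one object as independent draws from an unobserved random density $f$. They note that two events from the same object have joint density $g(x,y)=\mathrm{E}f(x)f(y)$. Pooling pairs therefore yields the mean and covariance of $f$, and with them a functional principal component analysis.

This appears to leave most of the law of $f$ undetermined. The principal component scores are uncorrelated with known variances, and for an unconstrained random function nothing more could be inferred. The scores of a density, however, must combine to a nonnegative function. We ask when this leaves only one possible joint distribution for them, and how many more events are needed when it does not. We study two basic forms of variation in timing, random shifts and random periods of activity. Variation in timing for point processes is considered, with other aims, by Bigot et al. (2013) and Panaretos and Zemel (2016).

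Kotlarski (1967) showed that two measurements identify the components of an additive random effects model when the characteristic functions do not vanish. There the competing models are also additive, whereas here they are arbitrary. Vandermeulen and Scott (2019) proved that a finite mixture is determined by groups of four observations if its components are linearly independent, and by pairs if they are jointly irreducible. The latter condition already fails for three shifts of a Gaussian density. The preprint *Overlap Matching* (2026, Proposition A.16) obtains identification from four moments for general mixtures under a completeness condition. The four-event part of our Theorem 1 is an instance of that principle.

Newman (2026) studies the general problem under the name of rigidity. His criteria show, for example, that three observations determine every variance mixture of centered Gaussian laws, a model that becomes a shift model on a logarithmic scale.

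For Gaussian templates, the two-event statement is tied to the extremality of the Gaussian among nonnegative positive definite functions, a consequence of Hardy's (1933) theorem; see Jaming, Matolcsi, and Révész (2009). We also recall, without being able to supply the reference, a recent proof by Hardy's theorem that an exchangeable sequence with a Gaussian pair is Gaussian. We claim neither the Gaussian case nor the use of Hardy's argument as new.

To our knowledge, the new results are the two-event theorem for every template with light tails, the three-event theorem for every template with one light tail, the resulting exact count, and the characterization by nested supports.

Section 2 sets up the problem and Section 3 explains the role of positivity. Section 4 states the results, with examples in Section 5 and open points in Section 6. All proofs are in the Appendix.

## 2. Functional Models for the Timing of Events

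### 2.1. The number of events that determines a law

Let $F$ be a random probability measure on $\mathbb R$ with density $f$ and law $\Pi$, and write $F(\varphi)=\int\varphi\,dF$. Given $F$, the events of an object are i.i.d. from $F$. Their number $N$ is independent of $F$. Any $r$ of them, in random order, have joint distribution
$$
g_r=\mathrm{E}F^{\otimes r}. \tag{2.1}
$$
Knowing $g_2$ amounts to knowing the mean $f_\mu=\mathrm Ef$ and the covariance $G(x,y)=g(x,y)-f_\mu(x)f_\mu(y)$.

Define $r(\Pi)$ as the smallest $r$ such that **every** random probability measure $H$ with $\mathrm EH^{\otimes r}=g_r$ has law $\Pi$. Put $r(\Pi)=\infty$ if there is no such $r$. No shape, smoothness or dimension is imposed on $H$. If $F$ is not constant, then $r(\Pi)\ge2$, since the constant density $f_\mu$ has the same $g_1$.

### 2.2. Random shifts and moving supports

In the *shift model*,
$$
f(x)=\psi(x-\theta), \tag{2.2}
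$$
where the template $\psi$ is a fixed density and $\theta$ is random. We call the right tail of $\psi$ *light* if $\int e^{sx}\psi(x)dx<\infty$ for all $s>0$, and the left tail light if this holds for all $s<0$. A strictly increasing change of time leaves $r(\Pi)$ unchanged, so (2.2) also covers transformation models on a bounded window.

In the *moving support model*, $f$ is supported on a random interval $[A,B]\subset[0,T]$. Its shape may vary from object to object.

## 3. Principle of Identification Through Positivity

Suppose that $\mathrm EH^{\otimes2}=g_2$. For bounded measurable $\varphi$, possibly complex, we have $\mathrm E|H(\varphi)|^2=\mathrm E|F(\varphi)|^2$. Hence
$$
V:F(\varphi)\longmapsto H(\varphi) \tag{3.1}
$$
is a well-defined linear isometry. It maps real variables to real variables and satisfies $V1=1$, so it preserves expectations. Wherever we use it, the variables $F(\varphi)$ are shown to be dense in $L^2(\Pi)$, and $V$ extends to that space.

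If also $\mathrm EH^{\otimes3}=g_3$, then for bounded $\varphi$,
$$
\mathrm E\{H(\varphi)|Vu|^2\}=\mathrm E\{F(\varphi)|u|^2\},\qquad u\in L^2(\Pi). \tag{3.2}
$$
This holds for $u=F(\varphi')$ and extends by continuity.

An expectation controls individual realizations when the integrand is nonnegative. In the shift model, put $q(z)=V(e^{z\theta})$. Then
$$
\mathrm E\,q(x)q(-x)=1,\qquad x\in\mathbb R. \tag{3.3}
$$
For $x>0$, a light right tail forces $q(x)\ge0$ and a light left tail forces $q(-x)\ge0$. With both signs available, (3.3) bounds the growth of almost every realization of $q$, and this turns out to force $q$ to be an exponential function. A factor whose sign is unknown has to be replaced by a square, as in (3.2), which costs one more event.

## 4. Theoretical Results

For the shift model we use the following conditions.

**(A1)** Either $\theta$ is sub-Gaussian, that is, $\mathrm Ee^{s\theta}\le Ce^{Cs^2}$ for some $C$ and all real $s$; or $\psi$ has compact support and $\mathrm Ee^{s\theta}<\infty$ for all real $s$.

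**(A2)** If the right tail of $\psi$ is not light, then for each $s>0$ there is a $C_s<\infty$ with $\psi(x-s)\le C_s\psi(x)$ for almost all $x$. If the left tail is not light, the same holds for each $s<0$.

Every log-concave template satisfies (A2). Indeed, if its right tail is not light, its support is unbounded on the right and the slope of $\log\psi$ decreases to a finite limit $-\lambda$, so $C_s=e^{\lambda s}$ works. The left tail is symmetric. Student and lognormal densities also satisfy (A2).

**Theorem 1.** *In model (2.2), assume (A1), and let $\ell\in\{0,1,2\}$ be the number of light tails of $\psi$. Then $r(\Pi)\le4-\ell$. If in addition (A2) holds and $\theta$ is not constant, then*
$$
r(\Pi)=4-\ell. \tag{4.1}
$$

The upper bound requires no smoothness of $\psi$, and its characteristic function may have zeros. In particular, every shift model whose events lie in a fixed bounded window is determined by its mean and covariance. The two-event result extends to spatial events.

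**Corollary 1.** *Let $f(x)=\psi(x-\theta)$ on $\mathbb R^d$, where the coordinates of $\theta$ are sub-Gaussian and $\int e^{s\cdot x}\psi(x)dx<\infty$ for all $s\in\mathbb R^d$. Then $g_2$ determines $\Pi$ among all laws of random probability measures on $\mathbb R^d$.*

For moving supports we assume regular behavior at the endpoints.

**(A3)** There are an integer $p\ge0$ and a constant $C$ such that the following hold almost surely. The density $f$ vanishes outside $[A,B]\subset[0,T]$ and is positive on $(A,B)$. Its restriction to $[A,B]$ has continuous derivatives of orders $0,\dots,p+1$, all bounded by $C$. At both endpoints, the one-sided derivatives of order less than $p$ vanish and $|f^{(p)}|\ge1/C$.

The case $p=0$ allows jumps, and $p\ge3$ gives twice continuously differentiable densities. The law of $(A,B)$ may be discrete, continuous or singular, and the shape of $f$ need not depend continuously on $(A,B)$.

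**Theorem 2.** *Assume (A3).*

*(a) The mean and covariance determine $\Pi$, that is, $r(\Pi)\le2$, if and only if there is a Borel set $S$ of densities with $\Pi(S)=1$ such that the support of one member of $S$ is never contained in the support of another.*

*(b) If $A$, or $B$, is a one-to-one function of $f$ on a Borel set of probability one, then $r(\Pi)\le3$.*

The competitors constructed for the lower bounds in both theorems are linear combinations of two original densities. They are therefore just as smooth as the original model.

Finally, consider $n$ independent objects. For each object with $N_i\ge r$, take the uniform distribution on its ordered $r$-tuples of distinct events, and let $\hat g_r$ be the average of these distributions. Let $\hat\Pi_n$ minimize, to within $1/n$ and over all laws of random probability measures, the Prokhorov distance between the distribution (2.1) and $\hat g_r$.

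**Theorem 3.** *If $r(\Pi)\le r$ and $\mathrm P(N\ge r)>0$, then $\hat\Pi_n\to\Pi$ weakly, almost surely. If $N\le r<r(\Pi)$ almost surely, another law produces the same distribution of the data for every $n$.*

In the first case one consistently estimates the joint distribution of any finite set of principal component scores whose eigenfunctions are bounded and continuous. The estimator uses neither (2.2) nor (A3).

## 5. Examples

*Transformation models.* Let the event distribution on $(0,T)$ be $\Psi\{\Lambda(x)-\theta\}$. Here $\Lambda$ is a smooth increasing bijection onto $\mathbb R$, and $\theta$ is a nondegenerate sub-Gaussian random effect, for example a normal one. Theorem 1 separates the three standard links.

| Model | $\Psi(u)$ | Light tails | $r(\Pi)$ |
|---|---|---|---|
| Probit | $\Phi(u)$ | 2 | 2 |
| Proportional hazards | $1-\exp(-e^u)$ | 1 | 3 |
| Proportional odds | $1/(1+e^{-u})$ | 0 | 4 |

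*Deadlines.* Suppose that (A3) holds, that bidding starts at a nonconstant random time $A$, and that $A$ determines the bidding density. If the closing time is a strictly increasing function of $A$, however slowly it increases, then $r(\Pi)=2$. If all auctions close at a common deadline, the supports are nested and $r(\Pi)=3$.

*Densities without zeros.* If $f$ is not constant and is almost surely continuous and positive on all of $[0,T]$, then $r(\Pi)\ge4$. This follows from Lemma A.1, applied to two independent copies of $f$.

*A tail condition on the shift is needed.* Let $\beta$ be a smooth density supported in $(0,1)$ and put $\beta_k=\beta(\cdot-k)$. Take $\psi=(2\beta_0+\beta_1)/3$ and $\mathrm P(\theta=k)=p_k=2^{-k-1}$ for $k\ge0$. Let a competitor equal $\beta_0$ with probability $1/9$, and $(\beta_k+\beta_{k+1})/2$ with probability $8p_k/9$. The two pair densities have the same coefficients:

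- $2/9$ for $\beta_0\otimes\beta_0$;
- $2p_k/3$ for $\beta_k\otimes\beta_k$, $k\ge1$;
- $2p_k/9$ for $\beta_k\otimes\beta_{k+1}$ and its transpose.

There are no other terms, so $r(\Pi)>2$. For compactly supported templates, the requirement of all exponential moments in (A1) thus cannot be weakened to exponential moments near the origin.

## 6. Discussion and Concluding Remarks

For the light-tailed shift models of Theorem 1 and the non-nested models of Theorem 2, the population quantities estimated by Wu, Müller, and Zhang (2013) already determine the whole law of the random density. They then determine the conditional expectation of $f$ given any number of events, even if no sampled object has more than two. To extract this information one must fit the pooled pairs by a mixture of products of nonnegative functions. Positive definiteness of the fitted surface is not enough.

Theorem 3 provides neither a rate nor an efficient algorithm, and rates may be slow because deconvolution is a special case. For templates with unbounded support, we do not know whether sub-Gaussianity in (A1) can be replaced by the existence of all exponential moments. We have also not found $r(\Pi)$ when the two endpoints vary freely and jointly determine the density.

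## Appendix: Auxiliary Results and Proofs

We write $z=x+iy$. We use the following classical facts (Levin (1996)).

- *Phragmén–Lindelöf principle.* A function analytic in a sector of opening $\gamma$, continuous on its closure and of order less than $\pi/\gamma$, is bounded by its supremum on the boundary. A function of exponential type $c$ in the half-plane $x\ge0$, bounded by $M$ on the boundary, is bounded by $Me^{cx}$.
- *Hadamard's theorem.* A zero-free entire function of order at most two is the exponential of a polynomial of degree at most two.
- *Lindelöf's theorem.* An entire quotient of entire functions of exponential type has exponential type.

The first lemma reflects the classical distinction between interior and boundary atoms in moment problems (Karlin and Studden (1966)).

**Lemma A.1.** *Let $f_0,f_1$ be jointly distributed random densities, each with law $\Pi$. Suppose that on an event $R$ of positive probability, $f_0\ne f_1$ and $f_1\le Cf_0$ for a finite random $C$. Then $r(\Pi)\ge3$. If also $f_0\le Cf_1$ on $R$, then $r(\Pi)\ge4$.*

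**Proof.** Put $\bar f=(f_0+f_1)/2$ and $d=(f_1-f_0)/2$. By using a countable separating family of test functions and shrinking $R$, we may assume that $\int\varphi d>0$ on $R$ for one fixed bounded $\varphi$. Take $C\ge1$ and put $\kappa=1+2/C$.

If $v$ is an independent symmetric sign, then $\bar f+vd$ has law $\Pi$. On $R$, this function remains a density for all $v\in[-\kappa,1]$. On $R$, change the conditional law of $v$ to
$$
\mathrm P(v=-\kappa)=\frac1{1+\kappa^2},\qquad \mathrm P(v=1/\kappa)=\frac{\kappa^2}{1+\kappa^2}.
$$
The mean is still zero and the variance one, so $g_2$ is unchanged. The third moment of $\int\varphi(\bar f+vd)$ changes by
$$
\mathrm E\Big\{1_R\,(\kappa^{-1}-\kappa)\Big(\int\varphi d\Big)^3\Big\}<0,
$$
so the law has changed.

Under two-sided domination, all $v\in[-\kappa,\kappa]$ are allowed on $R$. There, give $\pm\kappa$ probability $1/(2\kappa^2)$ each and put the remaining mass at zero. This preserves three moments of $v$ and increases the fourth. Thus $g_3$ is unchanged and $g_4$ is not. ∎

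The next lemma uses the sector argument from the proof of Hardy's theorem.

**Lemma A.2.** *Let $Q$ be entire, with $|Q(z)|\le C(1+|z|)^ke^{cx^2}$ for $x\ge0$, where $k\ge0$ is an integer and $c>0$. If $\int_0^\infty|Q(x)|(1+x)^{-2}dx<\infty$, then $Q$ is polynomially bounded on $x\ge0$.*

**Proof.** Put $W(z)=(1+z)^{-k-2}\int_0^zQ(w)dw$. For some $M$, we have $|W|\le M$ on the positive real axis and $|W(z)|\le Me^{cx^2}$ for $x\ge0$.

Fix $\epsilon>0$. In the first quadrant, $W(z)e^{i\epsilon z^2}$ has modulus $|W(z)|e^{-2\epsilon xy}$. This is at most $M$ on the real axis and wherever $y\ge cx/(2\epsilon)$. The remaining sector has opening less than $\pi/2$, and the function has order at most two, so the bound holds there too. Letting $\epsilon\to0$ gives $|W|\le M$ in the first quadrant. The fourth quadrant is treated with $e^{-i\epsilon z^2}$.

The primitive of $Q$ is therefore polynomially bounded on $x\ge0$. Cauchy's estimate gives the claim for $x\ge1$, and the hypothesis gives it for $0\le x\le1$. ∎

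**Proof of Theorem 1.** Let $\mathrm EH^{\otimes r}=g_r$ with $r=4-\ell$. Hats denote characteristic functions in this proof.

*Step 1: a random entire function.* We have $F(e^{it\cdot})=\hat\psi(t)e^{it\theta}$, and $\hat\psi\ne0$ near zero. If $u(\theta)\in L^2$ is orthogonal to all these variables, the entire function $\mathrm E\{\bar u(\theta)e^{z\theta}\}$ vanishes on a segment. It then vanishes identically, so $u=0$. Hence $V$ in (3.1) extends to all square integrable functions of $\theta$.

For a Borel set $D$, define
$$
q_D(z)=\sum_{k\ge0}V\{\theta^k1_D(\theta)\}\frac{z^k}{k!},\qquad q=q_{\mathbb R}.
$$
Since $\theta$ has all exponential moments, $\sum_k\|\theta^k\|_2\rho^k/k!<\infty$ for every $\rho$. Thus $q_D$ is almost surely entire and real on $\mathbb R$, and $q_D(z)=V\{e^{z\theta}1_D(\theta)\}$ almost surely for each $z$. In particular, $q(0)=1$ and
$$
\hat H(t)=\hat\psi(t)q(it),\qquad \mathrm E|q_D(z)|^2=m_D(x)^2:=\mathrm E\{e^{2x\theta}1_D(\theta)\}. \tag{A.1}
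$$
By continuity, the first identity holds almost surely for all real $t$ simultaneously.

If $\mathrm P(\theta\in D)>0$, the integral of $|q_D(z)|^2m_D(x)^{-2}(1+|z|)^{-4}$ over the plane has finite expectation. The mean value inequality on unit discs then gives
$$
|q_D(z)|\le C_\omega(1+|z|)^2\sup_{|x'-x|\le1}m_D(x'), \tag{A.2}
$$
where $C_\omega$ denotes an almost surely finite random constant. If $\mathrm P(\theta\in D)=0$, this bound is trivial. We claim that, almost surely, for some finite $c$,
$$
|q(z)|\le C_\omega(1+|z|)^2e^{cx^2},\qquad z\in\mathbb C. \tag{A.3}
$$

For sub-Gaussian $\theta$ this follows from (A.2). Suppose instead that $\psi$ is supported in an interval of length $L$. Then $g_2$ gives no mass to pairs more than $L$ apart, so $H$ almost surely has compact support. By (A.1) and analytic continuation,
$$
\int e^{zs}H(ds)=q(z)\int e^{zs}\psi(s)ds.
$$
Thus $q$ has exponential type. By (A.2) it is $O\{(1+|y|)^2\}$ on the imaginary axis. The Phragmén–Lindelöf principle, applied to $q(\pm z)/(1+z)^2$, gives $|q(z)|\le C_\omega(1+|z|)^2e^{c|x|}$, which implies (A.3).

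It now suffices to prove that
$$
q(z)=e^{\alpha z}\quad\text{for a real random variable }\alpha. \tag{A.4}
$$
Indeed, (A.1) then shows that $H$ has density $\psi(\cdot-\alpha)$, and $\mathrm Ee^{it\alpha}=\mathrm EV(e^{it\theta})=\mathrm Ee^{it\theta}$.

*Step 2: signs.* Suppose that $M(s)=\int e^{sx}\psi(x)dx<\infty$, and put $\varphi_k(x)=\min(e^{sx},k)$. Then $F(\varphi_k)\uparrow M(s)e^{s\theta}$, pointwise and in $L^2$. Applying $V$ gives
$$
H(\varphi_k)\uparrow M(s)q(s)\quad\text{almost surely}, \tag{A.5}
$$
so $q(s)\ge0$. By continuity, $q$ is almost surely nonnegative on each half-axis that corresponds to a light tail.

*Step 3: two light tails and two events.* The even function $Q(z)=q(z)q(-z)$ is nonnegative on $\mathbb R$. By (3.3),
$$
\mathrm E\int_0^\infty|Q(x)|(1+x)^{-2}dx=1.
$$
Lemma A.2, (A.3) and evenness show that $Q$ is almost surely polynomially bounded on the plane, and hence is a polynomial. The integral is finite only if this polynomial is constant, so $Q\equiv1$.

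Consequently $q$ has no zeros. By (A.3) and Hadamard's theorem, $q(z)=\exp(\alpha z+\beta z^2)$. The identity $Q\equiv1$ forces $\beta=0$, and $\alpha=q'(0)$ is real. This proves (A.4).

*Step 4: one light tail and three events.* By reflection, assume that the left tail is light. From (3.2), (A.5) and monotone convergence,
$$
\mathrm E\{q(-x)|Vu|^2\}=\mathrm E\{e^{-x\theta}|u|^2\},\qquad x\ge0.
$$
Define
$$
J(t)=\int_0^\infty q(-x)e^{tx}(1+x)^{-2}dx\in[0,\infty],\qquad \alpha=\sup\{t:J(t)<\infty\}.
$$
The function $J$ is nondecreasing. If $u$ vanishes on $\{\theta<t\}$, Tonelli's theorem gives $\mathrm E\{J(t)|Vu|^2\}\le\mathrm E|u|^2$. For such $u$, therefore,
$$
Vu=0\quad\text{almost surely on }\{\alpha<t\}. \tag{A.6}
$$
Since $V1_{\{\theta\ge t\}}\to1$ in $L^2$ as $t\to-\infty$, it follows that $\alpha>-\infty$ almost surely.

For $t<\alpha$, Lemma A.2 shows that $q(-z)e^{tz}$ is polynomially bounded on $x\ge0$. Its modulus on the imaginary axis does not depend on $t$. Dividing by $(1+z)^2$ and applying the Phragmén–Lindelöf principle yields
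$$
|q(-z)|\le C_\omega|1+z|^2e^{-tx},\qquad x\ge0, \tag{A.7}
$$
with $C_\omega$ independent of $t$. As $q\not\equiv0$, this forces $\alpha<\infty$.

For rational $t$, apply (A.6) to the countably many variables $\theta^k1_{\{\theta\ge t\}}$. It gives $q=q_{(-\infty,t)}$ almost surely on $\{\alpha<t\}$. Now $m_{(-\infty,t)}(x)\le C_te^{tx}$ for $x\ge-1$. By (A.2), $q(z)e^{-tz}$ is thus polynomially bounded on $x\ge0$ for every rational $t>\alpha$. As before,
$$
|q(z)|\le C_\omega|1+z|^2e^{tx},\qquad x\ge0, \tag{A.8}
$$
with $C_\omega$ independent of $t$.

Let $t\uparrow\alpha$ in (A.7) and $t\downarrow\alpha$ in (A.8). The function $q(z)e^{-\alpha z}$ is then polynomially bounded on the plane, so it is a polynomial. Since $\mathrm E|q(iy)|^2=1$, the integral $\int|q(iy)|^2(1+y^2)^{-1}dy$ is almost surely finite. The polynomial is therefore constant, and (A.4) follows.

*Step 5: four events.* For small real $t$, $q(it)=\hat H(t)/\hat\psi(t)$. For small $s,t$, the quantity
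$$
\mathrm E|q(is+it)-q(is)q(it)|^2
$$
is consequently determined by $g_4$. It vanishes for $F$, and hence for $H$. Using rational $s,t$ and analytic continuation, $q(z+w)=q(z)q(w)$ identically, almost surely. This gives (A.4).

*Step 6: lower bounds.* For $\ell=2$, the bound was noted in Section 2.1. Otherwise take independent copies $\theta_0,\theta_1$ of $\theta$ and put $f_j=\psi(\cdot-\theta_j)$. Suppose, by reflection, that the right tail is not light. The event $R=\{\theta_1>\theta_0\}$ has positive probability, and on it (A2) gives $f_1\le Cf_0$. If $\ell=0$, it also gives $f_0\le Cf_1$. Lemma A.1 completes the proof. ∎

**Proof of Corollary 1.** Let $\mathrm EH^{\otimes2}=g_2$. Then $H$ almost surely has a finite mean. Let $\alpha$ be this mean minus that of $\psi$. For each nonzero $v\in\mathbb Q^d$, apply Theorem 1 to the images of $F$ and $H$ under $x\mapsto v\cdot x$. The image of $H$ is almost surely a translate of the image of $\psi$, necessarily by $v\cdot\alpha$, and $v\cdot\alpha$ has the law of $v\cdot\theta$. By continuity of characteristic functions, $H$ has density $\psi(\cdot-\alpha)$ and $\alpha$ has the law of $\theta$. ∎

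For an event $D$, let $L^2(D)$ denote the elements of $L^2(\Pi)$ that vanish outside $D$. From here on, all variables are real.

**Lemma A.3.** *Assume (A3), and let $A$ be one-to-one on a Borel set of probability one. The variables $F(\varphi)$, with $\varphi$ bounded and zero on $[t,\infty)$, are dense in $L^2(A<t)$. If $B$ is one-to-one, the variables with $\varphi$ zero on $(-\infty,s]$ are dense in $L^2(B>s)$.*

**Proof.** By symmetry it suffices to prove the first statement. A one-to-one Borel map has a Borel inverse on its image, so $f$ and all elements of $L^2(\Pi)$ are measurable functions of $A$.

The stated variables belong to $L^2(A<t)$. Suppose that a nonzero $u\in L^2(A<t)$ is orthogonal to all of them. Then $\mathrm E\{uf(x)\}=0$ for almost every $x<t$. Let $t_0<t$ be the essential infimum of $A$ on $\{u\ne0\}$, and put $t_1=\min(t,t_0+1/C)$. Since $f\le C$, we have $B-A\ge1/C$, so $B\ge t_1$ on $\{u\ne0\}$.

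On this event, the distributional derivative of $f$ of order $p+1$ on $(-\infty,t_1)$ is $f^{(p)}(A)\delta_A+k_f(x)dx$, where $|k_f(x)|\le C1_{\{A\le x\}}$. Therefore, on that interval,
$$
\mu(dx):=\mathrm E\{uf^{(p)}(A);\,A\in dx\}=-\mathrm E\{uk_f(x)\}\,dx.
$$
Because $u$ and $f$ are functions of $A$, there is no cancellation in $\mu$, and
$$
m(x):=|\mu|(-\infty,x]=\mathrm E\{|uf^{(p)}(A)|;\,A\le x\}\ge C^{-1}\mathrm E\{|u|;\,A\le x\}.
$$
It follows that $m(x)\le C^2\int_{t_0}^xm(y)dy$ for $t_0\le x<t_1$. Gronwall's inequality gives $m=0$ there, contrary to the definition of $t_0$. ∎

**Proof of Theorem 2.** In (b), assume by reflection that $A$ is one-to-one. Under the condition in (a), both $A$ and $B$ are one-to-one on $S$, and they order $S$ in the same way. In either case, Lemma A.3 with $t>T$ shows that $V$ is defined on all of $L^2(\Pi)$. The same lemma gives
$$
Vu=0\ \text{ almost surely on }\{H(-\infty,t)=0\},\qquad u\in L^2(A<t). \tag{A.9}
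$$

*Step 1: a sufficient property.* We show that $H$ has law $\Pi$ provided that, for every $\tau$,
$$
Vu\cdot Vw=0\quad\text{whenever }u\in L^2(A<\tau),\ w\in L^2(A\ge\tau). \tag{A.10}
$$
Put $Y=V1_{\{A<\tau\}}$, so that $1-Y=V1_{\{A\ge\tau\}}$. For any $u$, (A.10) gives
$$
(1-Y)V(u1_{\{A<\tau\}})=0,\qquad YV(u1_{\{A\ge\tau\}})=0.
$$
Hence $V(u1_{\{A<\tau\}})=Y\,Vu$. By linearity, $V(uw)=Vu\,Vw$ for all step functions $w$ of $A$. These are dense in $L^2(\Pi)$, so the identity holds for all bounded $u,w$. Since $V$ preserves expectations,
$$
\mathrm E\prod_{j=1}^kH(\varphi_j)=\mathrm E\prod_{j=1}^kF(\varphi_j)
$$
for every $k$ and all bounded $\varphi_j$. These moments of bounded variables determine the law.

*Step 2: proof of (b).* For $w\in L^2(A\ge\tau)$, (3.2) gives
$$
\mathrm E\{H(-\infty,\tau)(Vw)^2\}=\mathrm E\{F(-\infty,\tau)w^2\}=0.
$$
Thus $Vw$ vanishes where $H(-\infty,\tau)>0$. Together with (A.9), this proves (A.10).

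*Step 3: sufficiency in (a).* Take two members of $S$ with supports $[a_1,b_1]$ and $[a_2,b_2]$, where $a_1<a_2$ and hence $b_1<b_2$. If some member of $S$ has support $[a_0,b_0]$ with $a_1<a_0<a_2$, put $(t,s)=(a_0,b_0)$. Otherwise put $(t,s)=(a_2,b_1)$.

In both cases $a_1<t$ and $s<b_2$, and no member of $S$ has both $A<t$ and $B>s$. Therefore
$$
\mathrm E\{H(-\infty,t)H(s,\infty)\}=\mathrm E\{F(-\infty,t)F(s,\infty)\}=0.
$$
The two factors on the left are nonnegative, so almost surely one of them is zero. By (A.9) and its counterpart for $B$, we obtain $Vu\cdot Vw=0$ for $u\in L^2(A\le a_1)$ and $w\in L^2(A\ge a_2)$.

Now fix $\tau$. If $\{A<\tau\}$ or $\{A\ge\tau\}$ does not meet $S$, (A.10) is trivial. Otherwise, within $S$, these sets are increasing countable unions of sets $\{A\le a_1\}$ and $\{A\ge a_2\}$, respectively, where $a_1<\tau\le a_2$ are left endpoints of members of $S$. Passing to the limit in $L^2$ proves (A.10).

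*Step 4: necessity in (a).* We use the following consequence of Kellerer's (1984) duality theorem; see Beiglböck et al. (2009, Proposition 2.1). If a Borel subset of a product of two Polish probability spaces has measure zero under every coupling, then it is contained in $(Z_1\times\Omega_2)\cup(\Omega_1\times Z_2)$ for null sets $Z_1,Z_2$.

Let $S_0$ be a Borel set of probability one on which (A3) holds. Let $R$ be the Borel set of pairs $(f_0,f_1)\in S_0^2$ with $f_0\ne f_1$ and $[A_1,B_1]\subset[A_0,B_0]$. If $R$ were null under every coupling of $\Pi$ with itself, then $S=S_0\setminus(Z_1\cup Z_2)$ would satisfy the condition in (a). If that condition fails, some coupling therefore gives $R$ positive probability.

By (A3), each $f\in S_0$ is bounded above and below on $[A,B]$ by positive multiples of $(x-A)^p(B-x)^p$. Thus $f_1$ is at most a finite multiple of $f_0$ on $R$. Lemma A.1 gives $r(\Pi)\ge3$. ∎

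**Proof of Theorem 3.** By the strong law, $\hat g_r\to g_r$ weakly, almost surely. Since $\Pi$ is a candidate in the minimization, the $r$-event distributions of $\hat\Pi_n$ also converge to $g_r$. The mean measures of $\hat\Pi_n$ are then tight, and so, by Markov's inequality, is the sequence $\hat\Pi_n$. The map in (2.1) is weakly continuous. Every limit point thus has $r$-event distribution $g_r$ and must equal $\Pi$.

If $N\le r$, the distribution of the data depends on $\Pi$ only through $g_r$, which proves the second statement. ∎
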